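\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Pre}{\mathcal{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sp}{\mathcal{V}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Range}{Range}

\title{A Multiscale Sketch for Sublinear-Time Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the time needed to solve a large
dense semidefinite program in saddle-point form. With $m$ constraint matrices
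of order $n$ and unit operator norm, reaching duality gap $\eps$ takes time
$\widetilde\Theta((m+n)n/\eps^2)$ once $m$ and $n$ are
$\widetilde\Omega(\eps^{-2})$. The input has size $mn^2$. For matrices with
$s$ nonzeros per row, our algorithm runs in time
$\Ot(ms\eps^{-2}+ns\eps^{-3})$, where the best previous sublinear solver has
$\eps^{-9/2}$ in the second term. It reads $\Ot((m+n)s/\eps^2)$ entries,
which we show is necessary. We also show that the exponent $3$ is optimal for
methods that use the constraints through matrix-vector products. The main
tool is a variant of matrix multiplicative weights whose iterates move little
at every time scale. We sketch its whole trajectory, and a positive
semidefinite average of it, with $\Ot(1/\eps)$ products of the form
$e^{Y/2}v$.
\end{abstract}

\section{Introduction}

Let $A_1,\dots,A_m$ be symmetric $n\times n$ matrices of operator norm at
most $1$, with at most $s$ nonzero entries in each row. Write $\varDelta_n$
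for the positive semidefinite matrices of trace one and $\sigma_m$ for the
probability simplex. Our task is to find $X\in\varDelta_n$ and
$y\in\sigma_m$ with
\begin{equation}\label{eq:gap}
\Gap(X,y):=\lmax\Big(\sum_{i=1}^m y_iA_i\Big)-\min_{i}\ip{A_i}{X}\le\eps .
\end{equation}
This is the saddle-point form of semidefinite programming (SDP). A program
with primal radius $R$, dual radius $r$ and target error $\varepsilon$
reduces to logarithmically many such problems with
$1/\eps=O(Rr/\varepsilon)$; see, e.g., \citet{BDGV26}.

Diagonal $A_i$ give a matrix game, which \citet{GK95} solve in time
$\Ot((m+n)/\eps^2)$ without reading most of the input. Their players run
multiplicative weights on samples. The matrix analogue, matrix multiplicative
weights (MMW), plays $e^{Y}/\tr e^{Y}$, where $Y$ is a scaled sum of past
gains. \citet{CDST19} showed that one may instead play a rank-1 sketch built
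from the single vector $e^{Y/2}u$, with $u$ Gaussian. Using their theorem,
\citet{BDGV26} recently gave the first classical algorithm
for~\eqref{eq:gap} that is sublinear with no assumption on rank or Frobenius
norm. It runs in time $\Ot(ms\eps^{-2}+ns\eps^{-9/2})$.

\paragraph{The challenge of accuracy}
The exponent $9/2$ has three sources. There are $\eps^{-2}$ rounds, each
computes $e^{Y/2}u$ with $\eps^{-1/2}$ multiplications by $Y$, and $Y$ is a
sum of $\eps^{-2}$ sampled constraints. Storing $Y$ as a dense matrix gives
$n^2\eps^{-5/2}$ instead. Either way, computing with the sampled constraints
costs polynomially more than reading them. Taking fewer and longer steps does
not help by itself, because an average of $k$ independent rank-1 sketches can
have error $k^{-1/2}$.

\paragraph{Our approach}
We sketch the trajectory of MMW as a whole. At time $t$ we pull the iterate
toward the iterates at times $t-2^k$, for every $2^k$ that divides $t$. This
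costs a logarithmic factor in the regret bound and subtracts from it the
squared displacement across every dyadic interval. In a game the two regrets
have a nonnegative sum, so the total of these squared displacements is
polylogarithmic. Next, a displacement of size $\delta$ across an interval of
length $k$ can be sketched to error $\delta/k$ with $\Ot(k)$ vectors. The
sketch is used for $k$ rounds, so its accumulated error is $\delta$, and the
subtracted terms pay for it. In this way $\Ot(1/\eps)$ rounds and
$\Ot(1/\eps)$ vectors suffice.

The resulting estimates have factors of small Frobenius norm, so each
constraint can be tested against them one row at a time. They are indefinite,
however. A second construction, which spreads random orthonormal bases of
nested subspaces over time, produces a positive semidefinite solution within
the same budget. The total running time (Theorem~\ref{thm:main}) is
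\begin{equation}\label{eq:time}
\Ot\Big(\frac{(m+n)s}{\eps^2}
+\min\Big\{\frac{ns}{\eps^3},\ \frac{n^2}{\eps^{3/2}}\Big\}\Big).
\end{equation}

\paragraph{Application to dense programs}
Theorem~\ref{thm:entries} shows that every algorithm must read
$\widetilde\Omega((m+n)s/\eps^2)$ entries when $m$ and $n$ are
$\widetilde\Omega(\eps^{-2})$ and $s$ is at least logarithmic. Hence, in
this range, the running time~\eqref{eq:time} is optimal up to logarithms
whenever $s\ge n\sqrt\eps$. This covers general dense programs, and it
assumes nothing about the form of the algorithm.

\paragraph{Application to sparse programs}
For every $s$, the bound~\eqref{eq:time} lowers the exponent $9/2$ to $3$,
and it matches Theorem~\ref{thm:entries} when $m\ge n/\eps$. In the remaining
sparse cases our bounds on time differ by a factor of at most $\Ot(1/\eps)$.
We do not close this gap. Theorem~\ref{thm:products} shows, however, that
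$\eps^{-3}$ is the right number of products $A_iv$ when the constraints are
treated as linear operators.

\paragraph{Paper outline}
Section~\ref{sec:sketch} introduces the anchored update and the two sketches.
Section~\ref{sec:exp} computes the products $e^{Y/2}v$.
Section~\ref{sec:sdp} assembles the solver, Section~\ref{sec:lower} states
the lower bounds, and Section~\ref{sec:discussion} lists what remains open.
Deferred proofs are in the appendices.

\subsection{Related work}

Sketches of the form $e^{Y/2}UU^Te^{Y/2}$ go back to \citet{AK07}, who use
$\Ot(\eps^{-2})$ Gaussian columns per round. \citet{BBN13} use
$\Ot(\eps^{-1})$ columns in each of $\Ot(\eps^{-1})$ rounds. \citet{AL17},
with a different regularizer, and \citet{CDST19} use $O(1)$ columns in each
of $\Ot(\eps^{-2})$ rounds. \citet{LP19} estimate differences of successive
iterates for programs with diagonal constraints. Against an oblivious
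adversary, one matrix-vector product per round is now known to
suffice~\citep{OPCA26}, but the gains in a game depend on earlier plays.

Sampling a coordinate in proportion to its square and clipping the resulting
estimate is the technique of \citet{CHW12}, who also prove lower bounds for
vector games. \citet{GH16} apply it to SDP under Frobenius norm bounds.
\citet{BDGV26} remove these bounds by reusing one prepared vector to estimate
all constraints, in analogy with quantum solvers such as that of
\citet{AG19}. Our sampling on both sides of the game follows their plan,
which already reads only $\Ot((m+n)s/\eps^2)$ distinct entries. Our
contributions are the running time and the lower bounds.

We also borrow several general devices. Removing a low-rank part before
estimating a trace is the idea of Hutch++~\citep{MMMW21}. Anchoring to one
reference point is used for variance reduction in games by \citet{CJST19} and
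\citet{AM22}, and hierarchies of reference points appear in \citet{ZXG18} and
\citet{AFKT21}. The extrapolation step is that of \citet{CP11}.
Section~\ref{sec:exp} combines the rational approximation used by
\citet{OSV12} with variance-reduced linear solvers~\citep{JZ13,GHJ16}, as
\citet{AL17} do for resolvents and \citet{CDST19} suggest for exponentials.

\subsection{Notation}

We write $\ip{A}{B}=\tr(A^TB)$. The symbol $\|\cdot\|$ is the Euclidean or
operator norm, $\|\cdot\|_1$ is the $\ell_1$ or nuclear norm, and
$\|\cdot\|_F$ is the Frobenius norm. Gaussian vectors and matrices have
independent standard entries unless we say otherwise. The letters $c$ and $C$
denote positive absolute constants, and $\Ot$ hides powers of
$\log(2mn/\eps)$. Reading a stored entry of a given row, an operation on real
numbers, and drawing a random number each take unit time.

Throughout, $\eps\le1$, $\ell=\lceil C\log(2mn/\eps)\rceil$, and $T=2^L$ is
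of order $\ell^6/\eps$. An event holds \emph{with high probability} if it
fails with probability $O(e^{-\ell})$. We take the constant in $\ell$ so
large that $L+\log(2mn)\le\ell$, and that the $(mT)^{O(1)}$ such events we
use hold together with probability $0.99$. For Gaussian $g$ and any square
$M$ we use the standard bound
\begin{equation}\label{eq:chaos}
\log\E\, e^{\theta(g^TMg-\tr M)}\le2\theta^2\|M\|_F^2
\qquad\text{for }|\theta|\le1/(4\|M\|).
\end{equation}

\section{A multiscale sketch of matrix multiplicative weights}
\label{sec:sketch}

For $1\le t<T$, let $w(t)$ be the largest power of two dividing $t$, and put
\[
t^-=t-w(t),\qquad J_t=\{t,\dots,t+w(t)-1\},\qquad
\Pre(t)=\{t-2^k:2^k\text{ divides }t\}.
\]
Set $w(0)=T$ and $J_0=\{0,\dots,T-1\}$. Both $t-1$ and $t^-$ lie in
$\Pre(t)$. The indices $r$ with $t\in J_r$ are exactly
$t,t^-,(t^-)^-,\dots,0$. A \emph{dyadic interval} is a subset of $J_0$ of the
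form $\{a,\dots,a+2^k-1\}$ with $2^k$ dividing $a$. The sets $J_t$ are
distinct dyadic intervals.

For any sequence $z_t$ in a normed space,
\begin{equation}\label{eq:osc}
\sum_{J\text{ dyadic}}\ \max_{t\in J}\|z_t-z_{\min J}\|^2
\le L^2\sum_{t=1}^{T-1}\|z_t-z_{t^-}\|^2 .
\end{equation}
Indeed, at most $L$ steps $r\mapsto r^-$ lead from $t$ to $\min J$, each
starting in $J\setminus\{\min J\}$, and every $r$ belongs to at most $L$ of
these sets.

\subsection{Regret bounds with dyadic anchors}

Given symmetric gains $G_t$ and a step size $\eta>0$, let $Y_0=-(\log n)I$
and
\begin{equation}\label{eq:update}
\tilde Y_t=\frac1{|\Pre(t)|}\Big(\eta G_t+\sum_{r\in\Pre(t)}Y_r\Big),
\qquad Y_t=\tilde Y_t-\lambda_tI .
\end{equation}
We write $X_t=e^{Y_t}$ and $R_t=e^{Y_t/2}$. The scalar $\lambda_t$ needs to
normalize $X_t$ only roughly.

\begin{proposition}\label{prop:regret}
If $\lambda_t(1-\tr X_t)\le0$ for all $t$, then every
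$X_\star\in\varDelta_n$ satisfies
\[
\eta\sum_{t=1}^{T-1}\ip{G_t}{X_\star-X_t}
\le L\log n-\sum_{t=1}^{T-1}\sum_{r\in\Pre(t)}\|R_t-R_r\|_F^2 .
\]
\end{proposition}

\begin{proof}
Let $V(X,X')=\tr(X\log X-X\log X'-X+X')$. Expanding the definition gives
\[
\ip{Y_t-Y_r}{X_\star-X_t}=V(X_\star,X_r)-V(X_\star,X_t)-V(X_t,X_r).
\]
By~\eqref{eq:update},
$\eta G_t=\sum_{r\in\Pre(t)}(Y_t-Y_r)+|\Pre(t)|\lambda_tI$, and the last term
has nonpositive inner product with $X_\star-X_t$. For each of the $L$ values
of $k$, the terms with $r=t-2^k$ that involve $X_\star$ telescope to at most
$V(X_\star,X_0)\le\log n$.

It remains to see that $V(X,X')\ge\|X^{1/2}-X'^{1/2}\|_F^2$. For scalars this
follows from $\log(x/x')\ge2(1-\sqrt{x'/x})$. For matrices with eigenpairs
$(x_a,u_a)$ and $(x'_b,u'_b)$, sum the scalar inequalities with weights
$(u_a^Tu'_b)^2$.
\end{proof}

Taking diagonal gains and exact normalization gives the same statement on the
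simplex.

\subsection{Sketching a displacement}

For symmetric $M$, let $\Range(M,k)$ be the column span of $M\Gamma$, where
$\Gamma\in\R^{n\times k\ell}$ is a fresh Gaussian matrix. This is the usual
randomized range finder.

\begin{lemma}\label{lem:range}
With high probability, $\|M(I-\Pi)\|=O(\|M\|_F/\sqrt k)$ for every orthogonal
projector $\Pi$ whose range contains $\Range(M,k)$.
\end{lemma}

\begin{proof}
The matrix deviation inequality~\citep{LMPV17} states that, for a bounded set
$\mathcal T$ and with probability at least $1-2e^{-\ell}$,
\[
\sup_{z\in\mathcal T}\big|\|\Gamma^Tz\|-\sqrt{k\ell}\,\|z\|\big|
=O\Big(\E\sup_{z\in\mathcal T}|g^Tz|+\sqrt\ell\sup_{z\in\mathcal T}\|z\|\Big).
\]
For $\mathcal T=\{Mx:\|x\|\le1\}$ the right side is $O(\sqrt\ell\|M\|_F)$.
If $\Pi x=0$, then $\Gamma^TMx=0$.
\end{proof}

Let $R,R'$ be symmetric with $\|R\|_F^2,\|R'\|_F^2\le2$, and put $S=R+R'$ and
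$D=R-R'$. Let $\Omega$ be an orthonormal basis of $\Range(S,k)$, let
$\Pi=\Omega\Omega^T$, and draw a fresh Gaussian $\Gamma\in\R^{n\times k}$.
The \emph{sketch of $(R,R',k)$} is
\[
Z=RUU^TR-R'UU^TR',\qquad
U=\big[\,\Omega,\ \ k^{-1/2}(I-\Pi)\Gamma\,\big].
\]
We store only $SU$ and $DU$, since $\ip{B}{Z}=\ip{BSU}{DU}$ for symmetric
$B$. Forming them takes $O(k\ell)$ products with $R$ and $R'$, and
$O(nk^2\ell^2)$ further time.

\begin{proposition}\label{prop:diff}
Condition on an $\Omega$ for which Lemma~\ref{lem:range} holds, and let
$\delta=\|D\|_F$. For fixed symmetric $B$ with $\|B\|\le2$,
\[
\log\E\exp\big(\theta k\ip{B}{Z-(R^2-R'^2)}\big)\le C\theta^2\delta^2
\qquad\text{whenever }|\theta|\delta\le c .
\]
Moreover, $\|SU\|_F^2+\|DU\|_F^2=O(\ell)$ with high probability.
\end{proposition}

\begin{proof}
Let $M=(I-\Pi)DBS(I-\Pi)$ and let $g_h$ be the columns of $\Gamma$. Then
\[
k\ip{B}{Z-(R^2-R'^2)}=\sum_{h=1}^k(g_h^TMg_h-\tr M),
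\]
and $\|M\|_F\le2\delta\|S(I-\Pi)\|=O(\delta/\sqrt k)$. The first claim
follows from~\eqref{eq:chaos}. For the second, apply~\eqref{eq:chaos} to
$(I-\Pi)(S^2+D^2)(I-\Pi)$ and use $\tr(S^2+D^2)\le8$.
\end{proof}

\subsection{A positive semidefinite sketch of the average}

A sum of displacement sketches need not be positive semidefinite, so it
cannot be our output. Sketching $\frac1T\sum_tR_t^2$ directly is too
expensive, since that needs about $T$ vectors and each costs $T$ products.
The next result, proved in Appendix~\ref{app:psd}, avoids both problems.

\begin{proposition}\label{prop:psd}
Let $R_0,\dots,R_{T-1}$ be symmetric with $\|R_t\|_F^2\le2$, and let
$\En_0=1+\sum_{t\ge1}\|R_t-R_{t^-}\|_F^2$. With $O(\ell^3T)$ products $R_tv$
and $\Ot(nT^2)$ further time, one can construct a random matrix $F$ with
$O(\ell^3T)$ columns and the following property. Provided its $O(T)$ uses of
Lemma~\ref{lem:range} succeed, each fixed symmetric $B$ with $\|B\|\le1$
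satisfies, with high probability,
\[
\Big|\Big\langle B,\ FF^T-\frac1T\sum_{t=0}^{T-1}R_t^2\Big\rangle\Big|
=O(\ell^3\En_0/T).
\]
\end{proposition}

\section{Efficient computation with sums of constraints}\label{sec:exp}

Our matrices $Y_t$ are sums of $O(T^2)$ constraints of total weight $O(T)$.
For such a sum, applying the exponential costs little more than one pass over
the terms.

\begin{proposition}\label{prop:exp}
Let $Y=\alpha I+\sum_ia_iA_i\preceq I$ have $N$ nonzero coefficients $a_i$,
and let $\beta\ge1+|\alpha|+\sum_i|a_i|$. Given $v$ and $\xi\in(0,\frac12)$,
one can compute $e^{Y/2}v$ to error $\xi\|v\|$, with probability at least
$1-\xi$, using $O((N+\beta^2)\log^2(1/\xi))$ products with individual $A_i$.
Alternatively, $O(\sqrt\beta\log^2(\beta/\xi))$ products with $Y$ suffice.
The other work is $O(n)$ per product, plus a power of $\log(1/\xi)$.
\end{proposition}

\begin{proof}
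By \citet{SSV75} (see also \citealp{OSV12}), for every $d$ there is a
polynomial $f$ of degree at most $d$ with
$\sup_{x\ge0}|e^{-x}-f((1+x/d)^{-1})|=O(d2^{-d})$. Chebyshev interpolation
finds one with error larger by a factor $O(\log d)$. It is bounded on
$[0,1]$, so its coefficients are $2^{O(d)}$. Take $d=O(\log(1/\xi))$ and
$H=I+(I-Y)/(2d)\succeq I$. Then $e^{1/2}f(H^{-1})$ approximates $e^{Y/2}$,
and Horner's rule reduces our task to $d$ linear systems in $H$, each solved
to relative error $\xi2^{-O(d)}$. Conjugate gradients gives the second bound.

For the first, sample one term of $H$ in proportion to its absolute weight.
This gives a random $\hat H$ with $\E\hat H=H$ and
$\|\hat H\|\le\beta'=O(\beta)$. To solve $Hx=v$ from $x_0$, compute $Hx_0$
and iterate, with independent samples and $\gamma=1/(8\beta'^2)$,
\[
x_{k+1}=x_k-\gamma\big(\hat H_k(x_k-x_0)+Hx_0-v\big).
\]
The errors $e_k=x_k-H^{-1}v$ obey
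$e_{k+1}=(I-\gamma H)e_k-\gamma(\hat H_k-H)(e_k-e_0)$. Hence
\[
\E\|e_{k+1}\|^2
\le(1-\gamma)^2\E\|e_k\|^2+\tfrac\gamma4\big(\E\|e_k\|^2+\|e_0\|^2\big)
\le(1-\gamma)\E\|e_k\|^2+\tfrac\gamma4\|e_0\|^2 .
\]
After $\lceil2/\gamma\rceil$ steps, and $O(N+\beta^2)$ products in all, the
expected squared error has halved. Restart $O(\log(1/\xi))$ times and apply
Markov's inequality.
\end{proof}

\section{Application to semidefinite programming}\label{sec:sdp}

\begin{theorem}\label{thm:main}
There is an algorithm that, with probability at least $0.9$, returns
$y\in\sigma_m$ and a matrix $F$ with $\Ot(1/\eps)$ columns such that
$FF^T\in\varDelta_n$ and $\Gap(FF^T,y)\le\eps$. It reads
$\Ot((m+n)s/\eps^2)$ entries and runs in time~\eqref{eq:time}. It can also be
implemented with $\Ot(\eps^{-3})$ products $A_iv$ and $\Ot(m\eps^{-2})$
evaluations $u^TA_iv$ as its only access to the input.
\end{theorem}

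\subsection{The algorithm}

We cannot afford to compute $\tr e^{Y_t}$ accurately in every round, so we
let the opponent enforce the trace constraint. For the $2m$ indices
$j=(i,\pm)$ define
\[
B_j=\tfrac12(A_i\pm I),\qquad b_j=\mp\tfrac12,\qquad
\phi(X)_j=\ip{B_j}{X}+b_j,\qquad \B p=\sum_jp_jB_j .
\]
Then $\|B_j\|\le1$ and
$2\min_j\phi(X)_j=\min_i\ip{A_i}{X}-|\tr X-1|$. For nonzero $X\succeq0$ this
is at most $\min_i\ip{A_i}{X/\tr X}$. Hence, if $p\in\sigma_{2m}$ has
marginal $y\in\sigma_m$,
\begin{equation}\label{eq:pen}
0\le\Gap(X/\tr X,y)\le2\Phi(X,p),\qquad
\Phi(X,p):=\max_{X_\star\in\varDelta_n}p^T\phi(X_\star)-\min_j\phi(X)_j .
\end{equation}

Let $p_{-1}=p_0$ be uniform, and let $Z_0$ be the sketch of $(R_0,0,T)$. For
$t=1,\dots,T-1$ do the following.
\begin{enumerate}
\item Let $G_t$ be the average of $T$ independent copies of $2B_j-B_{j'}$,
where $j\sim p_{t-1}$ and $j'\sim p_{t-2}$.

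\item Form $\tilde Y_t$ as in~\eqref{eq:update}. Let $\hat\tau_t$ be
$\frac34$ times the average of $\|e^{\tilde Y_t/2}g\|^2$ over $C\ell$
Gaussian vectors $g$, and set $\lambda_t=\max\{0,\log\hat\tau_t\}$.

\item Let $Z_t$ be the sketch of $(R_t,R_{t^-},w(t))$, and define
$\hat X_t=\sum_{r:\,t\in J_r}Z_r$.

\item Let $P$ and $Q$ be the concatenations of the stored factors $SU$ and
$DU$ of these $Z_r$, so that $\ip{B_j}{\hat X_t}=\ip{B_jP}{Q}$. Draw a
position $(a,h)$ with probability $Q_{ah}^2/\|Q\|_F^2$ and compute
\[
\chi_j=\|Q\|_F^2\,(B_jP)_{ah}/Q_{ah}\qquad\text{for all }j.
\]
This reads only row $a$ of each constraint. Let $\hat\phi_{t,j}$ be $b_j$
plus the average of $T$ independent copies of $\chi_j$, each clipped to
$[-T,T]$.

\item Obtain $p_t$ from the simplex version of~\eqref{eq:update}, with gain
$-\hat\phi_t$.
\end{enumerate}
Let $\bar X$ and $\bar p$ be the averages of $X_t$ and $p_t$ over
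$0\le t<T$. Return the marginal of $\bar p$, and the matrix $F$ of
Proposition~\ref{prop:psd} scaled to unit Frobenius norm. The matrices $X_t$
and $\hat X_t$ are never formed.

\subsection{Analyzing the duality gap}

We first assume that products with exponentials are exact.
Appendix~\ref{app:inexact} removes this assumption.

By~\eqref{eq:chaos}, with high probability
$\hat\tau_t/\tr e^{\tilde Y_t}\in[\frac9{16},\frac{15}{16}]$. Then
$\tr X_t\le2$, and $\tr X_t\ge1$ if $\lambda_t>0$, so
Proposition~\ref{prop:regret} applies. We work on the event that these
estimates, the uses of Lemma~\ref{lem:range}, and the norm bounds of
Proposition~\ref{prop:diff} all hold. Formally, each martingale below is
stopped at the first failure. Define
\[
\En=\sum_{t=1}^{T-1}\sum_{r\in\Pre(t)}
\Big(\|R_t-R_r\|_F^2+\|\sqrt{p_t}-\sqrt{p_r}\|^2\Big).
\]
By Cauchy--Schwarz, $\|X_t-X_r\|_1\le\sqrt8\|R_t-R_r\|_F$ and
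$\|p_t-p_r\|_1\le2\|\sqrt{p_t}-\sqrt{p_r}\|$.

The time $t=0$ contributes at most $1$ to $T\Phi(\bar X,\bar p)$. So for some
$X_\star\in\varDelta_n$ and some vertex $p_\star$ of $\sigma_{2m}$,
\begin{equation}\label{eq:split}
T\Phi(\bar X,\bar p)\le1+\sum_{t=1}^{T-1}
\Big(\ip{\B p_t}{X_\star-X_t}+\phi(X_t)^T(p_t-p_\star)\Big).
\end{equation}
Put $d_t=p_t-p_{t-1}$ and $X_{0^-}=R_{0^-}=0$. We decompose
\[
\B p_t=G_t+\B(d_t-d_{t-1})+M_t,\qquad
\phi(X_t)=\hat\phi_t+\zeta_t+\sum_{r:\,t\in J_r}e_r,
\]
where
\[
M_t=\B(2p_{t-1}-p_{t-2})-G_t,\qquad \zeta_t=\phi(\hat X_t)-\hat\phi_t,\qquad
e_{r,j}=\ip{B_j}{X_r-X_{r^-}-Z_r}.
\]
By Proposition~\ref{prop:regret} for both players, $G_t$ and $\hat\phi_t$
contribute at most $(L\log(2mn)-\En)/\eta$ to~\eqref{eq:split}. We bound the
other four contributions for all $X_\star$ and $p_\star$ at once.

\paragraph{Extrapolation}
Since $d_0=0$, summation by parts gives
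\[
\sum_t\ip{\B(d_t-d_{t-1})}{X_\star-X_t}
=\ip{\B d_{T-1}}{X_\star-X_{T-1}}+\sum_{t=1}^{T-2}\ip{\B d_t}{X_{t+1}-X_t}
=O(1+\En).
\]

\paragraph{Sampling constraints}
Given the earlier rounds, $M_t$ is a sum of $T$ independent centered matrices
of norm at most $6/T$. The matrix and scalar Azuma
inequalities~\citep{Tropp12} give, with high probability,
\[
\|M_t\|=O(\sqrt{\ell/T}),\qquad
\Big\|\sum_tM_t\Big\|+\Big|\sum_t\ip{M_t}{X_{t-1}}\Big|=O(\sqrt\ell).
\]
Also $\sum_t\|X_t-X_{t-1}\|_1=O(\sqrt{T\En})$. Therefore
$\sum_t\ip{M_t}{X_\star-X_t}=O(\sqrt\ell+\sqrt{\ell\En})$.

\paragraph{Sampling rows}
We have $\E\chi_j=\ip{B_j}{\hat X_t}$ and
$\E\chi_j^2\le\|Q\|_F^2\|P\|_F^2\le v$, where $v=O(\ell^4)$ by
Proposition~\ref{prop:diff}. We may assume $v\le T$. Clipping changes the
mean by at most $v/T$. Thus, conditionally on everything before step 4,
$\E\zeta_{t,j}^2\le2v/T$, and Bernstein's inequality gives
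$\|\zeta_t\|_\infty=O(\ell)$ with high probability.

For each vertex $p_\star$, the sum $\sum_t\zeta_t^T(p_{t-1}-p_\star)$
consists of a bias of at most $2v$ and a martingale with fewer than $T^2$
increments. Each increment is bounded by $4$ and has conditional variance at
most $4v/T^2$. By Freedman's inequality, the sum is $O(\ell^4)$ with high
probability. Next, with $h_t=\sqrt{p_t}-\sqrt{p_{t-1}}$ we have
$d_t=h_t^2+2h_t\sqrt{p_{t-1}}$ entrywise, so
\[
\zeta_t^Td_t\le(1+\|\zeta_t\|_\infty)\|h_t\|^2+\sum_jp_{t-1,j}\zeta_{t,j}^2 .
\]
Summed over $t$, the last term has expectation at most $2v$, so it is at most
$200v$ with probability $0.99$. In total,
$\sum_t\zeta_t^T(p_t-p_\star)\le O(\ell^4+\ell\En)$.

\paragraph{Reusing sketches}
Let $\delta_r=\|R_r-R_{r^-}\|_F\le\sqrt8$, so that
$\sum_r\delta_r^2\le1+\En$. Let $w_r=|J_r\setminus\{0\}|\le w(r)$. The
contribution of the vectors $e_r$ is at most
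\[
\sum_{r=0}^{T-1}w_r\,e_r^T(p_{r-1}-p_\star)
+\sum_{r=0}^{T-1}w_r\|e_r\|_\infty\max_{t\in J_r}\|p_t-p_{r-1}\|_1 .
\]
Both $p_{r-1}$ and $\delta_r$ are determined before $Z_r$ is drawn. Fix a
vertex $p_\star$ and a small constant $\theta>0$, and apply
Proposition~\ref{prop:diff} with $B=\B(p_{r-1}-p_\star)$. It shows that the
partial products of
\[
\exp\big(\theta w_r\,e_r^T(p_{r-1}-p_\star)-C\theta^2\delta_r^2\big)
\]
form a supermartingale. So the first sum is at most $O(\ell+\En)$ with high
probability. The same proposition gives $w_r\|e_r\|_\infty=O(\ell\delta_r)$
with high probability. By~\eqref{eq:osc},
$\sum_r\max_{t\in J_r}\|p_t-p_{r-1}\|_1^2=O(L^2\En)$. By Cauchy--Schwarz, the
second sum is $O(\ell^2(1+\En))$.

\paragraph{Conclusion}
With probability at least $0.98$, we have shown that
\[
T\Phi(\bar X,\bar p)\le\frac{L\log(2mn)-\En}{\eta}+\kappa(1+\En),
\qquad\kappa=C\ell^4,
\]
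where $C\ge5$ does not depend on $\eta$. Take $\eta=1/(2\kappa)$. Then
\[
T\Phi(\bar X,\bar p)+\kappa\En\le\kappa\big(1+2L\log(2mn)\big).
\]
Both terms on the left are nonnegative, the first by~\eqref{eq:pen}. Hence
$\Phi(\bar X,\bar p)=O(\ell^6/T)$ and $\En=O(\ell^2)$.
Proposition~\ref{prop:psd}, applied to each $B_j$, now gives
$\Phi(FF^T,\bar p)=O(\ell^6/T)$ before scaling. By~\eqref{eq:pen}, the output
has gap at most $\eps$ when $T$ is a large enough multiple of $\ell^6/\eps$.

\subsection{Computational cost}

Since $\sum_tw(t)=O(LT)$, the algorithm uses $\Ot(T)$ products with
exponentials, and $\Ot(nT^2)$ time for other dense linear algebra. We keep
prefix sums of the squared entries of each stored factor. A draw in step 4
then costs $\Ot(ms)$, which is $\Ot(msT^2)$ in total. Each value
$(B_jP)_{ah}$ requires one evaluation of the form $u^TA_iv$. Maintaining
$p_t$ and the coefficients of $Y_t$, and sampling indices, costs
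$\Ot(mT+T^2)$.

The function $\log\tr e^Y$ is convex and $1$-Lipschitz in the operator norm,
so $\log\tr e^{\tilde Y_t}\le\log2+3\eta\le1$. Thus
$Y_t\preceq\tilde Y_t\preceq I$ and $0\le\lambda_t\le1$. By induction
on~\eqref{eq:update}, both matrices satisfy the hypotheses of
Proposition~\ref{prop:exp} with $N\le2T^2$ and $\beta=O(T)$. Each exponential
product therefore takes $\Ot(T^2)$ products $A_iv$.In total this is $\Ot(T^3)$ products and $\Ot(nsT^3)$ time. They involve only
the $O(T^2)$ sampled constraints, which we read once and store.
Alternatively, we can maintain the $Y_t$ as dense matrices in time
$O(nsT^2+n^2T)$ and use the second part of Proposition~\ref{prop:exp}, at a
total cost of $\Ot(n^2T^{3/2})$. This proves Theorem~\ref{thm:main}. \qed

\section{Lower bounds}\label{sec:lower}

By a \emph{solver} we mean a randomized algorithm that, on every input,
returns a pair satisfying~\eqref{eq:gap} with probability at least $2/3$. The
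matrix $X$ may be given in any form, such as a factorization, that determines
it without further access to the input.

\begin{theorem}\label{thm:entries}
Let $\eps\le c$, $\min\{m,n\}\ge C\eps^{-2}\log(mn)$ and
$C\log(mn)\le s\le n$. In the worst case every solver reads
\[
\Omega\Big(\Big(n+\frac m{\log m}\Big)\frac s{\eps^2}\Big)
\]
entries, even if it knows the positions of the nonzero entries in advance.
\end{theorem}

Some condition on $m$ and $n$ is needed, because the input has only $mns$
entries. Theorems~\ref{thm:main} and~\ref{thm:entries} give the optimality
claims of the introduction. The next bound concerns general constraints that
are accessed as operators.

\begin{theorem}\label{thm:products}
Let $\eps\le c$ and $\min\{m,n\}\ge\eps^{-2}$. If a solver accesses its input
only through at most $q_1$ products $A_iv$ and $q_2$ evaluations $u^TA_iv$,
then $nq_1+q_2=\Omega(n\eps^{-3})$.
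\end{theorem}

For example, take $m=n=\lceil\eps^{-2}\rceil$. A solver that uses
$\Ot(m\eps^{-2})$ evaluations, as ours does, needs $\Omega(\eps^{-3})$
products. The hard instance forces a solution of rank about $1/\eps$, and each
of its directions depends on about $\eps^{-2}$ constraints. Both theorems are
proved in Appendix~\ref{app:lower}.

\section{Discussion}\label{sec:discussion}

\paragraph{Very sparse programs}
When $s\ll n\sqrt\eps$ and $m\ll n/\eps$, the optimal running time remains
open. The instances behind Theorem~\ref{thm:products} have dense rows, so
that theorem does not bound the time in the sparse model. It does show that a
faster algorithm must use sparsity for more than cheap products and
evaluations.

\paragraph{Computing only the value}
Our lower bounds use the requirement that a solution be returned. It may be
easier to estimate the optimal value, or to describe $X$ implicitly in terms
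of unread constraints.

\paragraph{Finite precision}
We account for the error of the iterative solvers, but otherwise assume exact
arithmetic, and we have not optimized the logarithmic factors. A floating
point analysis, such as the one \citet{CDST19} give for the rank-1 sketch,
would be useful.

\appendix

\section{Proof of Proposition~\ref{prop:psd}}\label{app:psd}

\paragraph{Construction}
We attach a subspace $\Sp_J$ to each dyadic interval. For singletons,
$\Sp_J=\{0\}$. If $J$ has left half $J'$ and right half $J''$, with
$a=\min J'$ and $b=\min J''$, let
\[
\Sp_J=\Sp_{J'}+\Sp_{J''}+\Range(R_a,|J|)+\Range(R_b-R_a,|J|).
\]
Then $\dim\Sp_J\le2\ell L|J|$. Let $\Pi_J$ project onto $\Sp_J$. Put
$\Theta_{J_0}=I-\Pi_{J_0}$, and $\Theta_J=\Pi_K-\Pi_J$ when $J$ is a half of
$K$. These are orthogonal projectors, and $\sum_{J\ni t}\Theta_J=I$ for every
$t$.

For $J=J_0$, let $U_{J,t}=\Theta_Jg_t$ with independent Gaussian vectors
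$g_t$. For any other $J$, set $h=4\ell L$ and $d=h|J|$. Pad an orthonormal
basis of the range of $\Theta_J$ with zero columns to obtain
$\Omega_J\in\R^{n\times d}$. Draw a Haar-distributed $\Psi\in SO(d)$,
independently for each $J$, and split it into blocks $(\Psi_t)_{t\in J}$ of
$h$ columns. Let $U_{J,t}=\sqrt{|J|}\,\Omega_J\Psi_t$. In all cases
$\E\,U_{J,t}U_{J,t}^T=\Theta_J$, and for $J\ne J_0$ we have the exact
identity
\begin{equation}\label{eq:exact}
\sum_{t\in J}\big(U_{J,t}U_{J,t}^T-\Theta_J\big)=0 .
\end{equation}

Let $F$ be the concatenation of all the blocks $T^{-1/2}R_tU_{J,t}$. It has
$(hL+1)T=O(\ell^3T)$ columns. At most $\min\{n,d\}$ rows of each $\Psi$ are
needed, so all orthogonalizations and dense products take $\Ot(nT^2)$ time.

\paragraph{Error}
Condition on the subspaces. Then
$T\ip{B}{FF^T}-\sum_t\ip{B}{R_t^2}=\sum_J\Xi_J$, where the variables
\[
\Xi_J=\sum_{t\in J}\ip{R_tBR_t}{U_{J,t}U_{J,t}^T-\Theta_J}
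\]
are independent and centered. For singletons, $\Xi_J=0$.

Fix a larger $J$, let $a=\min J$, and put $\rho_t=\|R_t(I-\Pi_J)\|$. Every
$r\in J\setminus\{a\}$ begins the right half of a dyadic subinterval of $J$
that starts at $r^-$. So Lemma~\ref{lem:range} gives
\[
\rho_t\le\frac C{\sqrt{|J|}}
+\sum_{r\in J\setminus\{a\}:\ t\in J_r}\frac{C\|R_r-R_{r^-}\|_F}{\sqrt{w(r)}}
\qquad(t\in J).
\]
The sum has at most $L$ terms, and each $r$ occurs for exactly $w(r)$ values
of $t$. Therefore
\begin{equation}\label{eq:rho}
\sum_{t\in J}(\rho_t+\rho_a)^2=O(L\En_0).
\end{equation}
Write $\|\cdot\|_{(\ell)}$ for the $\ell$-th moment norm of a random
variable. For $J=J_0$ we have
$\|\Theta_JR_tBR_t\Theta_J\|_F\le\sqrt2\rho_t$, so \eqref{eq:chaos}
and~\eqref{eq:rho} give $\|\Xi_{J_0}\|_{(\ell)}=O(\ell\sqrt{L\En_0})$.

For $J\ne J_0$, identity~\eqref{eq:exact} lets us subtract $R_aBR_a$ from
each $R_tBR_t$. Up to an additive constant,
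\[
\Xi_J=|J|\sum_{t\in J}\tr(\Psi_t^TK_t\Psi_t),\qquad
K_t=\Omega_J^T\big((R_t-R_a)BR_t+R_aB(R_t-R_a)\big)\Omega_J .
\]
With $\omega_J=\max_{t\in J}\|R_t-R_a\|_F$, we have
$\|K_t\|_F\le\omega_J(\rho_t+\rho_a)$.

Haar measure on $SO(d)$ satisfies a logarithmic Sobolev inequality with
constant $O(1/d)$~\citep{Meckes19}. By \citet{AS94}, this implies that every
smooth $f$ obeys
\[
\|f-\E f\|_{(\ell)}\le C\sqrt{\ell/d}\ \big\|\,\|\nabla f\|_F\big\|_{(\ell)}.
\]
Here $\|\nabla\Xi_J\|_F^2\le4|J|^2\sum_t\|K_t\Psi_t\|_F^2$. Each column
$\psi$ of $\Psi$ is uniform on the sphere, so
$\big\|\,\|K_t\psi\|\,\big\|_{(\ell)}^2\le C\ell\|K_t\|_F^2/d$. Minkowski's
inequality and~\eqref{eq:rho} yield
\[
\|\Xi_J\|_{(\ell)}^2
\le\frac{C\ell}{d}\cdot\frac{|J|^2h\ell}{d}\sum_{t\in J}\|K_t\|_F^2
=O(\ell^2L\En_0\,\omega_J^2).
\]
By~\eqref{eq:osc}, $\sum_J\omega_J^2\le L^2\En_0$. The
Marcinkiewicz--Zygmund inequality now gives
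\[
\Big\|\sum_J\Xi_J\Big\|_{(\ell)}^2
\le C\ell\sum_J\|\Xi_J\|_{(\ell)}^2=O(\ell^6\En_0^2),
\]
and Markov's inequality finishes the proof. \qed

\section{Inexact exponential products}\label{app:inexact}

Use Proposition~\ref{prop:exp} with $\xi=e^{-C\ell}$. With high probability
all products succeed, and every matrix of products is within $(nT)^{-10}$ of
its exact value in Frobenius norm. The iterates $Y_t$ are defined by their
coefficients, so~\eqref{eq:update} still holds exactly. Products are used in
three ways.

\emph{Subspaces.} We compute the column span of $M\Gamma+E$, where
$\|E\|\le1/T$. A unit vector $x$ orthogonal to this span has
$\|\Gamma^TMx\|\le1/T$. So the proof of Lemma~\ref{lem:range} applies with
$\|M\|_F+1/T$ in place of $\|M\|_F$. Proposition~\ref{prop:diff} uses only
$\|S\|_F=O(1)$, and~\eqref{eq:rho} changes by a constant factor.

\emph{Traces.} The interval $[\frac9{16},\frac{15}{16}]$ has enough slack to
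preserve both $\tr X_t\le2$ and $\lambda_t(1-\tr X_t)\le0$.

\emph{Stored factors.} The matrices $U$ and $U_{J,t}$ are built exactly from
the computed subspaces. Propositions~\ref{prop:diff} and~\ref{prop:psd}
therefore apply to their exact images. Replacing these images by the computed
ones changes $\phi(\hat X_t)$ and $\phi(FF^T)$ by $O(1/T)$ in each
coordinate. The analysis of row sampling applies directly to the computed $P$
and $Q$. The total effect on $T\Phi$ is $O(1)$.

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

We use random instances, so the solver may be taken to be deterministic. With
probability $0.99$ our matrices have norm at most an absolute constant $C_0$.
Dividing them by $C_0$, we may assume that the solver reaches gap $C_0\eps$,
with probability at least $0.65$. Unused constraints equal $I$, and unused
coordinates are filled with a block $-I$. The norm and inner product
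estimates below are standard Gaussian tail bounds.

\subsection{Proof of Theorem~\ref{thm:entries}}

Let $s'=\lfloor s/4\rfloor$, and let $n'$ be the largest multiple of $s'$
that is at most $n/2$. Let $u\in\R^{n'}$ be the normalized all-ones vector.
Let $\Lambda$ be a scaled Laplacian of a bounded-degree expander on $n'$
vertices, so that $\Lambda u=0$ and $I-uu^T\preceq\Lambda\preceq CI$. Let
$W_1,W_2,\dots$ be independent block-diagonal matrices of order $n'$, with
$s'\times s'$ blocks of independent $N(0,1/s')$ entries. Since
$s\ge C\log(mn)$, any fixed average of $k$ of them has norm at most
$3/\sqrt k$, except with probability $(mn)^{-2}$.

\paragraph{The bound $ns/\eps^2$}
Take $N=\lfloor(10C_0\eps)^{-2}\rfloor$ constraints
\[
A_i=\begin{pmatrix}-\Lambda&W_i\\W_i^T&0\end{pmatrix}.
\]
The vectors $h_i=W_i^Tu$ are independent and $N(0,I/n')$. Let bars denote
averages over $i\le N$. Because $n'\ge CN\log N$, with probability $0.99$ we
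have $h_i^T\bar h/\|\bar h\|\ge0.9/\sqrt N$ for all $i$. The unit vector
$(u,\bar h/\|\bar h\|)/\sqrt2$ then shows that the game has value at least
$0.9/\sqrt N$.

For a unit vector $x=(x_1,x_2)$ and $z=(I-uu^T)x_1$,
\[
x^T\bar Ax\le-\|z\|^2+2(u^Tx_1)(\bar h^Tx_2)+2\|z\|\|\bar W\|
\le2(u^Tx_1)(\bar h^Tx_2)+9/N .
\]
A successful output $X$ thus satisfies $\bar h^TX_{21}u\ge0.3/\sqrt N$, where
$\|X_{21}u\|\le1$.

Suppose that the solver reads $q$ entries, and let $\hat h$ be the
conditional mean of $\bar h$ given them. Each new entry changes this mean by
a martingale increment of second moment $1/(N^2n's')$. The conditional
covariance of $\bar h$ is at most $I/(Nn')$. Hence
\[
\frac cN\le\E(\bar h^TX_{21}u)^2\le\E\|\hat h\|^2+\frac1{Nn'}
\le\frac q{N^2n's'}+\frac1{Nn'},
\]
and so $q=\Omega(Nn's')$.

\paragraph{The bound $ms/(\eps^2\log m)$}
Let $\mu=8C_0\eps$ and $K=1000/\mu$. Mark each $i\le m$ independently with
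probability $\rho=K/m\le10^{-3}$. Let $H$ be block-diagonal with every block
entry equal to $1/s'$, so that $Hu=u$ and $uu^T\preceq H\preceq I$. Put
$W_i'=W_i-\mu H$ for marked $i$, put $W_i'=W_i$ otherwise, and let
\[
A_i=\tfrac12(W_i'+W_i'^T)-\Lambda .
\]
We let the solver read entries of the $W_i'$, which changes the count by at
most a factor of two.

The vectors $g_i=\frac12(W_i+W_i^T)u$ are independent and
$N(0,(I+H)/(2n'))$. With probability $0.99$, at least $K/2$ indices are
marked, and
\[
\|g_i\|^2\ge\tfrac14,\qquad|u^Tg_i|\le\mu/8,\qquad
|g_i^Tg_j|\le\mu/8\quad(i\ne j).
\]
Now let bars denote averages over the marked indices. For a unit vector $x$
and $z=(I-uu^T)x$,
\[
x^T\bar Ax\le-\mu+\frac\mu8+3\|\bar W\|\|z\|-\frac12\|z\|^2
\le-\frac{7\mu}8+\frac{81}K\le-\frac{3\mu}4 .
\]
So for a successful $y$, the matrix $A=\sum_iy_iA_i$ satisfies
$A\preceq-\frac58\mu I$. Let $\pi$ be the weight of $y$ on marked indices.
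Then $Au=\sum_iy_ig_i-\mu\pi u$, and taking the inner product with $u$ gives
$\pi\ge\frac12$. Also $\|Au\|^2\le C_0|u^TAu|=O(\mu)$, whereas
$\|\sum_iy_ig_i\|^2\ge\frac14\|y\|^2-\frac\mu8$. We conclude that
\begin{equation}\label{eq:spread}
\pi\ge\tfrac12,\qquad\|y\|^2=O(\mu).
\end{equation}

Let $r_0=\lfloor cs'/(\mu^2\log m)\rfloor$. Call $i$ \emph{heavy} once $r_0$
entries of $W_i'$ have been read, and \emph{light} until then. As entries of
$W_i'$ are revealed, the log-likelihood ratio for $i$ being marked is a
Gaussian random walk with step variance $\mu^2/s'$ and drift
$\pm\mu^2/(2s')$. By the maximal inequality, with probability $0.99$ no
likelihood ratio exceeds $2$ within its first $r_0$ steps. If one does, we
abort the run at that point and discard the last query.

The posterior is a product over $i$. So an index that is light, or has just
become heavy, is marked with conditional probability at most $2\rho$. It
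follows that the expected weight of $y$ on light marked indices is at most
$2\rho$. If at most $\gamma mr_0$ entries are read, it also follows that the
expected number of heavy marked indices is at most $2\gamma K$.

By Markov's inequality, some successful run has weight below $\frac14$ on
light marked indices, and at most $200\gamma K$ heavy marked indices.
By~\eqref{eq:spread} and Cauchy--Schwarz, the latter carry weight
$O(\sqrt{\gamma K\mu})=O(\sqrt\gamma)$. For a small constant $\gamma$, this
contradicts $\pi\ge\frac12$. \qed

\subsection{Proof of Theorem~\ref{thm:products}}

Let $k$ be the largest power of two that is at most $1/(10C_0\eps)$. Put
$N=k^2$ and $n'=n-k$. Let $W_1,\dots,W_N\in\R^{k\times n'}$ have independent
$N(0,1/n')$ entries, and let $\bar W$ be their average. The $k^2$ tensor
products of length $\log_2k$ of the matrices
\[
\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
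\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
\begin{pmatrix}0&-1\\1&0\end{pmatrix}
\]
form an orthogonal basis of $\R^{k\times k}$. Each has squared Frobenius norm
$k$ and is symmetric or antisymmetric. The constraints are
\[
\begin{pmatrix}0&W_i\\W_i^T&0\end{pmatrix}\quad(i\le N)
\qquad\text{and}\qquad
\frac1kI\pm\begin{pmatrix}P&0\\0&0\end{pmatrix},
\]
where $P$ ranges over the symmetric basis elements other than the identity.

Consider $X=FF^T$ with $F^T=2^{-1/2}[\,I/\sqrt k,\ \bar W/\|\bar W\|_F\,]$.
It gives the value $1/k$ to each constraint of the second kind. It gives the
value $\ip{W_i}{\bar W}/(\sqrt k\|\bar W\|_F)$ to those of the first kind,
and with probability $0.99$ all of these are at least $0.9/k$. A successful
output therefore satisfies $|\ip{P}{X_{11}}|\le1/k$ for each such $P$, and
hence
\begin{equation}\label{eq:flat}
\|X_{11}\|_F^2\le2/k,\qquad\ip{\bar W}{X_{12}}\ge0.4/k .
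\end{equation}
If an output violates the first inequality, we replace it by $I/n$.

The solver makes at most $q=nq_1+q_2$ scalar linear measurements, each of a
single $W_i$. We may orthonormalize the measurements of each $W_i$ as they are
made. Let $M$ be the conditional mean of $\bar W$ at the end. Each
measurement changes this mean by a martingale increment of second moment
$1/(N^2n')$, so $\E\|M\|_F^2\le q/(k^4n')$. By Jensen's inequality,
$\E\|M\|\le\E\|\bar W\|\le2/k$. Since $X\in\varDelta_n$,
\[
|\ip{M}{X_{12}}|^2\le\ip{MM^T}{X_{11}}\le\|M\|\,\|M\|_F\,\|X_{11}\|_F .
\]
Finally, $\ip{\bar W-M}{X_{12}}$ has conditional mean zero and conditional
variance at most $1/(Nn')$. Combining these bounds,
\[
\E|\ip{\bar W}{X_{12}}|
\le\frac Ck\Big(\frac q{k^3n'}\Big)^{1/4}+\frac1{k\sqrt{n'}} .
\]
By~\eqref{eq:flat} the left side is $\Omega(1/k)$, so $q=\Omega(k^3n')$. \qed

\end{document}
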